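# A Stochastic Minimax Control Problem on Finite Markov Chains: Two Memory States Give a log\* Approximation from a Given Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract:** The expected maximum of a nonnegative cost along a finite controlled Markov chain can be minimized by a feedback that remembers the running maximum. If the cost takes $K$ positive values, this uses $K+1$ memory states. We prove that, for a given initial state, a deterministic controller with two memory states, updated after each observed transition, is within a factor $48\log^*K+212$ of the optimum. No assumption is made on the transition probabilities or on the size of the costs. The order $\log^*K$ is best possible for every fixed number $m\ge2$ of memory states, even with randomization. We also show that, for deterministic controllers, the dependence on the initial state cannot be removed.

**Key-words:** stochastic control, minimax optimization, Markov chain, finite memory, optimal stopping, iterated logarithm.

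**AMS Classification:** 93E20, 90C40, 60G40

## 1 The stochastic optimization problem

Di Marco and González [1] solved the infinite horizon minimax problem on a finite Markov chain by adjoining the running maximum to the state. We determine, up to a constant factor, how much is lost when this auxiliary variable is replaced by a single bit.

Section 2 converts the problem into a family of stopping problems. Section 3 constructs the controller and bounds its cost. Section 4 gives the examples that prove the lower bounds.

### Description of the problem

The chain $Y$ has state space $\Omega=\{1,\dots,N\}$, an action set $A$ with $N_A$ elements, and transition probabilities $p_{i,j}(a)$. Given $f:\Omega\times A\to[0,\infty)$, put

$$J(i,\alpha)=\mathbb E_\alpha\Big\{\max_{n\ge0}f(Y_n,a_n)\ \Big|\ Y_0=i\Big\},\qquad u(i)=\inf_\alpha J(i,\alpha),$$

where $\alpha$ ranges over all non-anticipative policies. Let $K\le NN_A$ be the number of distinct positive values of $f$. We assume $K\ge1$. We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most $1$.

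**Definition 1.1** A *controller with $m$ memory states* has an auxiliary variable $q_n\in\{1,\dots,m\}$, with a prescribed initial value, and acts by

$$a_n=\alpha(q_n,Y_n),\qquad q_{n+1}=T(q_n,Y_n,a_n,Y_{n+1}).$$

It is *randomized* if $a_n$ and $q_{n+1}$ are drawn from distributions depending on the same arguments.

The update may depend on the whole observed transition, as in [4]. The generalized feedbacks of [1] are a special case, with $m=K+1$. We prove three results.

- For every problem and every initial state $i_0$, some deterministic controller with two memory states has cost at most $(48\log^*K+212)\,u(i_0)$ (Theorem 3.1).
- For every fixed $m$, there are problems on which all controllers with $m$ memory states, even randomized ones, lose a factor at least $(1/12-o(1))\log^*K$ (Theorem 4.1).
- If a single deterministic controller with a fixed number of memory states must serve all initial states, the worst-case factor is at least of order $\log\log K$ (Theorem 4.2).

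**Remark 1.1** The closest earlier result is that of [1], which gives optimal and $\varepsilon$-optimal generalized feedbacks with up to $NN_A+1$ memory states. The same augmentation is used for diffusions in [3] and in reinforcement learning in [5, 9]. For a related criterion, the best return among several episodes, [6] discretizes the auxiliary variables with an additive error and exhibits a constant gap for Markov policies. We know of no published bound on the factor lost in the present problem with a fixed number $m\ge2$ of memory states.

## 2 Conversion to a family of stopping problems

We use the following facts about undiscounted problems with finitely many states and decisions and nonnegative costs (see [8] and chapter 6 of [7]). The value solves the dynamic programming equation and is its least nonnegative supersolution. Every stationary policy that attains the minimum in that equation is optimal.

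In all the stopping problems below, never stopping costs nothing.

### 2.1 Levels and their prices

Round each positive value of $f$ up to a power of $2$. In Sections 2 and 3, the *cost of an action* means this rounded value, while $J$ and $u$ keep their original meaning. Call the positive rounded values *levels* and write them $t_1<\dots<t_L$, so that $L\le K$. Put $t_0=0$.

Fix a price $R\ge1$, to be chosen in Section 3.3. In *problem $l$* one may, at each step, either use for free an action of cost at most $t_l$, or stop and pay $Z_l$ at the current state. Its value is denoted by $V_l$. The stopping costs are defined backwards by

$$Z_L=+\infty,\qquad Z_l=R\,t_{l+1}+V_{l+1}\quad(0\le l<L).$$

In particular $V_L=0$.

**Proposition 2.1** $V_0\le4R\,u$.

**Proof.** Take any policy. Follow it in problem $0$ until it calls for an action of cost greater than $t_0$. Then stop, pay $Rt_1$, continue from the same state in problem $1$, and so on. The amount $Rt_l$ is paid only if the rounded maximum is at least $t_l$. The levels are distinct powers of $2$, so the total is at most $2R$ times the rounded maximum, and at most $4R$ times the original one. □

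### 2.2 Plans

From now on the initial state $i_0$ is fixed. A plan is a partly specified controller.

**Definition 2.1** A *plan* $G$ is a finite set of nodes with the following structure.

- Each node lies over a state, and each state has at least one node over it. A node $o$ over $i_0$ is the root.
- Each node carries an *instruction*. This is either "stop" or a pair $(a,\sigma)$, where $a$ is an action and $\sigma(j)$ is a node over $j$ for every $j\in\Omega$. The pair means: use $a$, and move to $\sigma(j)$ if the next state is $j$.
- The nodes over each state are divided into at most two *classes*. Nodes of the same class carry the same instruction.

A plan without stop nodes is a deterministic controller with two memory states: the memory records the class of the current node.

Functions on $\Omega$ are also regarded as functions on nodes. We write $G[Z](\nu)$ for the expected value of $Z$ at the node where the run from $\nu$ stops, counting $0$ if it never stops. We write $P_G(B)$ for the probability that the run from $o$ visits the set of nodes $B$.

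**Definition 2.2** A *link of height $\tau$* turns a plan $G$ into a plan $G'$ all of whose actions cost at most $\tau$. It has a designated set $B$, which is a union of classes of $G$. It may change instructions on $B$, merge classes contained in $B$, and add new nodes, and it does nothing else. Its *cost* is

$$x=\tau\,P_G(B).$$

A link that adds nodes is called *branching*.

Let $G_0$ be the plan with one node over each state, carrying an optimal decision of problem $0$. Thus $G_0[Z_0]=V_0$. A *history* is a sequence of plans $G_0,\dots,G_r$ joined by links with heights $0=\tau_0<\tau_1\le\dots\le\tau_r$. Link $s$ leads from $G_{s-1}$ to $G_s$ and has designated set $B_s$ and cost $x_s$. We call $\tau_s$ the height of $G_s$.

**Proposition 2.2** *In a history, let $G=G_b$, $H=G_r$ and $E=\sum_{s>b}x_s$. Let $C_0$ be the set of nodes of $G$ that belong to some $B_s$ with $s>b$.*

1. *The set $C_0$ is a union of classes of $G$. The runs of $G$ and $H$ from a node of $G$ coincide up to their first visit to $C_0$. If $0<\tau\le\tau_s$ for all $s>b$, then $P_G(C_0)\le E/\tau$.*
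2. *Let $M$ be the largest cost of an action used in the run from $o$, or $0$ if none is used. If $\tau\ge\tau_b$, then $\mathbb E_H\{M\,1_{M>\tau}\}\le E$.*

**Proof.** Classes are never split, and nodes outside $C_0$ keep their instructions. Consider a path of $G$ up to its first visit to $C_0$. It ends in some $B_s$, and it is also a path of $G_{s-1}$, with the same probability. Hence $P_G(C_0)\le\sum_{s>b}x_s/\tau_s$, which proves 1.

The expectation in 2 is zero for $G$. Link $s$ affects only the runs that visit $B_s$, and on those runs the new maximum is at most $\tau_s$. So it increases the expectation by at most $x_s$. □

### 2.3 Introduction of one level without new memory

**Definition 2.3** Let $C$ be a union of classes of $G$ that contains all its stop nodes. Let $h>0$, and let $Z\ge0$ be a function of the state. The *auxiliary problem* $\mathcal P(C,h,Z)$ is played on the nodes of $G$. Outside $C$ one must follow $G$. On $C$ one may stop and pay $Z$, or use for free any instruction whose action costs at most $h$.

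On $C$, the value $\Theta$ of this problem depends only on the state. We always choose optimal instructions on $C$ that depend only on the state. The problem is unaffected by changes to the instructions of $G$ on $C$. In all our applications $\Theta$ is finite.

For $\lambda\ge0$, consider running $G$ with the right to stop on $C$ and the obligation to stop at its stop nodes, at the cost $\lambda h+\Theta$. Let $U_\lambda$ be the value of this problem and

$$B(\lambda)=\{\nu\in C:\ U_\lambda(\nu)=\lambda h+\Theta(\nu)\}$$

its optimal stopping set. This set is a union of classes and contains all stop nodes.

The next proposition uses a doubling argument of the kind familiar from rent-or-buy problems (see [2]).

**Proposition 2.3** *Suppose that all actions of $G$ cost at most $h$. Let $n\ge1$ be an integer and $\Lambda\ge2n$. There is a non-branching link of height $h$ from $G$ to a plan $G'$, with designated set contained in $C$ and cost $x$, such that*

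$$G'[Z]\le G[\Lambda h+\Theta]\quad\text{at every node},\tag{1}$$

$$G'[Z](o)+2x\le G[\Lambda h+\Theta](o)+2^{1-n}h\,P_G(B(\Lambda-2n)).\tag{2}$$

**Proof.** For $0\le\lambda\le\Lambda$, let $G'$ be obtained by giving the nodes of $B(\lambda)$ the optimal instructions of the auxiliary problem.

Stopping at the first visit to $C$ shows that $U_\lambda\le\lambda h+\Theta$ at every node. So, at a node of $B(\lambda)$ that receives an action, the expected value of $U_\lambda$ after one step is at most $\lambda h+\Theta=U_\lambda$. At a node that receives "stop", we have $Z=\Theta\le U_\lambda$. Outside $B(\lambda)$, the function $U_\lambda$ equals its expected value after one step. Therefore $U_\lambda$ is a supersolution for $G'$, and

$$G'[Z]\le U_\lambda\le G[\Lambda h+\Theta].$$

It remains to choose $\lambda$. For $0\le d\le n$ put $\pi_d=P_G(B(\Lambda-2d))$. Keeping the same stopping set while lowering $\lambda$ by $2$ saves $2h$ times the probability of stopping. Hence

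$$U_{\Lambda-2d}(o)\le G[\Lambda h+\Theta](o)-2h\sum_{d'<d}\pi_{d'}.$$

Some $d\le n$ satisfies $\pi_d\le\sum_{d'<d}\pi_{d'}+2^{-n}\pi_n$. Otherwise induction would give $\pi_d>2^{d-n}\pi_n$ for all $d\le n$, which is false for $d=n$. For such a $d$, take $\lambda=\Lambda-2d$. Then $x=h\pi_d$ and (2) follows. □

## 3 Iterative construction of the controller

We introduce the levels in increasing order. At *stage $l$* we have a history whose last plan $H$ has height $t_l$, and which has the following property.

**(S)** Every branching link is preceded by a non-branching link, with no branching link in between, whose designated set contains all the existing nodes over the states that receive new nodes.

For $l<L$ we use the notation

$$t=t_{l+1},\qquad V=V_{l+1},\qquad \Phi=H[Z_l]=H[Rt+V],\qquad\varphi=\Phi(o).$$

For $0\le c\le R$, let $U_c$ now denote the value of running $H$ with the right to stop anywhere and the obligation to stop at its stop nodes, at the cost $ct+V$. Following $H$ and then playing optimally is admissible in problem $l+1$, so

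$$V\le U_c\le\Phi.\tag{3}$$

The *gain at price $c$* is $g(c)=\varphi-U_c(o)$. It is nonincreasing in $c$, and $0\le g\le\varphi$. For $0\le c\le R-1$, the set $\{\Phi\ge V+(c+1)t\}$ contains all stop nodes of $H$. Stopping at the first visit to this set gives

$$t\,P_H\big(\{\Phi\ge V+(c+1)t\}\big)\le g(c).\tag{4}$$

We describe two ways of passing to stage $l+1$. In both, $H'$ is the new last plan, $\varphi'=H'[Z_{l+1}](o)$, and $e$ is the total cost of the newly created links.

### 3.1 The direct step

**Proposition 3.1** *If $n\ge1$ is an integer with $2n+1\le R$, one can pass to stage $l+1$ with*

$$\varphi'+2e\le\varphi+2^{1-n}g(R-2n-1).$$

**Proof.** Apply Proposition 2.3 to $H$, with $C$ the set of all nodes, $h=t$, $Z=Z_{l+1}$ and $\Lambda=R$. Then $\Theta=V$. By (3), $B(R-2n)$ is contained in $\{\Phi\ge V+(R-2n)t\}$. Now use (4). □

### 3.2 The rebuilding step

The error in the direct step is small unless the gain is large. To collect a large gain, we want a memory state that records that level $t$ has been paid. Both memory states may already be in use, so we discard the recent links and rebuild them without new memory. This frees a memory state where it is needed.

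**Proposition 3.2** *Let $n\ge1$ be an integer and $5\le c\le R$. Let $G=G_b$ be a plan of the history, and let $\tau\in[2^{-n}t,t)$ satisfy $\tau_b\le\tau\le\tau_s$ for all $s>b$. Put $E=\sum_{s>b}x_s$.*

*Put $\eta=0$ if link $b$ is branching or if no later link is branching. Otherwise put $\eta=E/\tau^*$, where $\tau^*$ is the height of the first branching link after $b$.*

*Then one can pass to stage $l+1$, replacing the links after $b$ by new ones, with*

$$\varphi'+2e\le\varphi-g(c)+11nR\,E+\frac{3\tau}{t}\,g(c-5)+Rt\,\eta.\tag{5}$$

**Proof.**

*(a) The nodes that may be changed.* Let $C_0$ be as in Proposition 2.2. Define sets of nodes of $G$ by

$$C_1=\{\nu:\ \text{the run of $G$ from $\nu$ visits $C_0$ with probability at least }1/R\},$$

$$C_2=\{\nu:\ \Phi(\nu)\ge V(\nu)+(c-4)t\},\qquad C=C_1\cup C_2.$$

These are unions of classes, and $C_0\subset C_1$. A stop node of $G$ outside $C_0$ is a stop node of $H$, so it lies in $C_2$. Thus $C$ contains all stop nodes of $G$.

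The Markov property gives $P_G(C_1)\le R\,P_G(C_0)$. Before visiting $C_1$, the runs of $G$ and $H$ coincide. Proposition 2.2 and (4) therefore give

$$P_G(C)\le\frac{RE}{\tau}+\frac{g(c-5)}{t}.\tag{6}$$

*(b) A sequence of auxiliary problems.* Put $\Lambda=2n$ and $h_0=\tau$. Let $h_1<\dots<h_w$ be the levels in $(\tau,\,t/(2\Lambda)]$, where possibly $w=0$. Then $\Lambda\sum_{y\ge1}h_y\le t$. Let $\Theta_y$ be the value of $\mathcal P(C,h_y,\tilde Z_y)$, where, on $C$,

$$\tilde Z_w=(c-1)t+V,\qquad\tilde Z_{y-1}=\Lambda h_y+\Theta_y.$$

Consider any strategy from $\nu$ that follows $G$ outside $C$, uses actions of cost at most $h_w$, and stops only on $C$. Let $M$ be the largest cost it uses. Then

$$\Theta_0(\nu)\le\mathbb E\big\{2\Lambda M\,1_{M>\tau}+(ct+V)\,1_{\text{stop}}\big\},\tag{7}$$

with $V$ evaluated at the stopping state. To see this, argue as in Proposition 2.1. Move from one auxiliary problem to the next when the strategy calls for a more expensive action, which can happen only on $C$. When it stops, pass through all the remaining problems. A run that never stops pays at most $2\Lambda M1_{M>\tau}$. A run that stops pays $\Lambda\sum_{y\ge1}h_y+(c-1)t+V\le ct+V$.

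We apply (7) twice. First, follow $G$ until it reaches $C_0$ or a stop node, and stop there. At a node of $C_0$ we have $ct+V\le\Phi+Rt$ by (3). At a stop node outside $C_0$ we have $ct+V\le\Phi$. So $\Theta_0(\nu)$ exceeds $\Phi(\nu)$ by at most $Rt$ times the probability of visiting $C_0$ from $\nu$. By the definition of $C$,

$$\Theta_0(\nu)\le V(\nu)+(c-3)t\qquad\text{for }\nu\notin C.\tag{8}$$

Second, starting from $o$, imitate $H$ and stop at the first of the following events:

- (i) $H$ reaches its optimal stopping set for the price $c$;
- (ii) $H$ calls for an action of cost greater than $h_w$;
- (iii) $H$ reaches a node of some $B_s$ with $s\ge s^*$, where $s^*$ is the first branching link after $b$. This rule is used only if $s^*$ exists and link $b$ is not branching.

We check that this strategy is allowed in (7). A node of $G$ whose instruction is different in $H$ lies in $C_0$. This includes every node of $G$ at which (ii) occurs, and those at which (iii) occurs lie in $C_0$ by definition. A node of $G$ at which (i) occurs lies in $C_2$, by (3).

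It remains to consider the nodes of $H$ that are not nodes of $G$. If no link after $b$ is branching, there are none. If rule (iii) is used, the strategy stops before reaching one. If link $b$ is branching, property (S) shows that each such node lies over a state all of whose nodes in $G$ belong to $C_0$. We represent it by one of those nodes, where we are free to copy its action or to stop.

By (3), stopping before event (i) increases the expected stopping cost by at most $Rt$ times the probability of doing so. An action in (ii) costs more than both $\tau$ and $t/(2\Lambda)$. So event (ii) has probability at most $2\Lambda E/t$, by part 2 of Proposition 2.2. Event (iii) has probability at most $\eta$, by part 1 applied to $G_{s^*-1}$. Using part 2 once more for the first term of (7), we obtain

$$\Theta_0(o)\le\varphi-g(c)+4n(R+1)E+Rt\,\eta.\tag{9}$$

*(c) The non-branching links.* The first new link has height $\tau$ and designated set $C$, so it costs $\tau P_G(C)$. It gives the nodes of $C$ the optimal instructions for $\Theta_0$, and it merges the nodes of $C$ over each state into one class. With stopping cost $\tilde Z_0$, the resulting plan has value $\Theta_0$.

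Next apply Proposition 2.3 with $h=h_y$ and $Z=\tilde Z_y$, for $y=1,\dots,w$ in turn. Let $G^*$ be the resulting plan and $e_1$ the total cost of these $w$ links. Instructions outside $C$ never change, so every plan involved visits $C$ with probability $P_G(C)$. Moreover $2^{1-n}\sum_{y\ge1}h_y\le2^{-n}t\le\tau$. Writing $\Phi^*=G^*[(c-1)t+V]$, we get from (1) and (2)

$$\Phi^*\le\Theta_0,\qquad\Phi^*(o)+2e_1\le\Theta_0(o)+\tau P_G(C).\tag{10}$$

*(d) The last link.* Let $\Omega^*$ be the set of states all of whose nodes lie in $C$. Over each of them $G^*$ has just one class. We add there one new node, which forms a second class.

For $j\in\Omega^*$ let $\sigma^*(j)$ be this new node. For any other $j$, let $\sigma^*(j)$ be a node over $j$ outside $C$. Give every new node, and every stop node of $G^*$, an optimal decision of problem $l+1$, depending only on the state, with successor map $\sigma^*$. This defines $H'$. The link has height $t$ and its designated set is the set of stop nodes of $G^*$. Let $e_2$ be its cost. Property (S) holds because of the first link in (c).

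Put $\Psi=\Phi^*$ on the old nodes and $\Psi=V+(c-3)t$ on the new ones. By (8) and (10),

$$\Psi(\sigma^*(j))\le V(j)+(c-3)t\qquad\text{for every }j.$$

Consider a node that has just received an instruction. If it is an action, the expected value of $\Psi$ after one step is at most $V+(c-3)t$. If it is "stop", then $Z_{l+1}=V$ at that node. Hence $\Psi$ is a supersolution for $H'$.

At the former stop nodes $\Psi=V+(c-1)t$, so $H'[Z_{l+1}]\le\Psi-2t$ there. The runs of $G^*$ and $H'$ coincide until they reach such a node. Therefore

$$\varphi'+2e_2\le\Phi^*(o).$$

Since $e=\tau P_G(C)+e_1+e_2$, inequality (10) gives $\varphi'+2e\le\Theta_0(o)+3\tau P_G(C)$. Now (5) follows from (6), (9) and $4n(R+1)+3R\le11nR$. □

We now choose the point at which the history is cut. Let

$$E_n=\sum_{s:\ \tau_s>2^{-n}t}x_s$$

be the cost of the recent links of the current history.

**Proposition 3.3** *For every integer $n\ge1$ and every $c\in[10,R]$, one can pass to stage $l+1$ with*

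$$\varphi'+2e\le\varphi-\tfrac12\,g(c)+17nR\,E_n+3\cdot2^{-n}g(c-10).\tag{11}$$

**Proof.** Let $b$ be the last index with $\tau_b\le2^{-n}t$. If some later link is branching, let $s^*$ be the first one and $\tau^*$ its height.

Suppose that $s^*$ exists and $g(c-5)\le2RtE_n/\tau^*$. Apply Proposition 3.2 to $G_{s^*}$, with $\tau=\tau^*$ and price $c$. Here $\eta=0$, $E\le E_n$ and $3\tau g(c-5)/t\le6RE_n$. This gives (11).

Otherwise apply Proposition 3.2 to $G_b$, with $\tau=2^{-n}t$ and price $c-5$. Here $E=E_n$ and $Rt\eta\le g(c-5)/2$. Since $g(c-5)\ge g(c)$, we again get (11). □

### 3.3 The algorithm

Define $n_1=20$ and $n_{d+1}=2^{n_d/4}$, so that the sequence begins $20,\ 32,\ 256,\ 2^{64}$. Let $k\ge1$ be the least index with $2^{n_k}\ge L$. We have $n_2/8=4$ and $n_{d+1}/8\ge2^{n_d/8}$ for $d\ge2$. Hence

$$k\le1+\log^*K.\tag{12}$$

Put

$$R=12k+41,\qquad c_d=10(k-d)\quad(0\le d\le k).$$

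**Algorithm 1**

*Step 0:* Compute $V_L,\dots,V_0$. Start from the history consisting of $G_0$, with $l=0$.

*Step 1:* Test whether some $d\in\{1,\dots,k\}$ satisfies

$$g(c_{d-1})\ge34\,n_dR\,E_{n_d}+6\cdot2^{-n_d}g(c_d).\tag{13}$$

*Step 2:* If so, apply Proposition 3.3 with $n=n_d$ and $c=c_{d-1}$. If not, apply Proposition 3.1 with $n=k+20$.

*Step 3:* Increase $l$ by one. If $l=L$, return the last plan. Otherwise go to Step 1.

### Performance of the algorithm

**Theorem 3.1** *For every finite controlled Markov chain, every cost $f\ge0$ with $K\ge1$ distinct positive values, and every initial state $i_0$, Algorithm 1 returns a deterministic controller $\alpha$ with two memory states, in the sense of Definition 1.1, such that*

$$u(i_0)\le J(i_0,\alpha)\le(48\log^*K+212)\,u(i_0).$$

**Proof.** The last link replaces every stop instruction by an optimal decision of problem $L$, and such a decision is always an action. So the returned plan is a controller with two memory states.

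Let $X$ be the total cost of all links ever created, including those later discarded. Part 2 of Proposition 2.2, with $b=0$ and $\tau=0$, gives $J(i_0,\alpha)\le X$. We show that $X\le V_0(i_0)$.

Let $\varphi_l$ be the value of $\varphi$ at stage $l$, and $e_l$ the cost of the links created when leaving that stage. Then

$$\varphi_{l+1}+2e_l\le\varphi_l+\delta_l.$$

In a rebuilding step $\delta_l=0$, by (11) and (13). In a direct step $\delta_l=2^{-k-19}g(c_0)$. Put $Q=V_0(i_0)+\sum_l\delta_l$. Since $\varphi_0=V_0(i_0)$, summation gives

$$2X\le Q,\qquad\varphi_l\le Q\quad\text{for all }l.\tag{14}$$

In a direct step, (13) fails for every $d$. Put $\theta_d=\prod_{d'=1}^{d-1}\big(6\cdot2^{-n_{d'}}\big)$. Substituting the $k$ reversed inequalities into one another, and using $g(c_k)\le\varphi_l\le Q$, we find

$$g(c_0)\le34R\sum_{d=1}^k\theta_d\,n_d\,E_{n_d}+\theta_{k+1}Q.\tag{15}$$

A link of height $\tau$ contributes to $E_n$ at stage $l$ only if $\tau<t_{l+1}<2^n\tau$. This happens for at most $n$ values of $l$. So the sum of $E_n$ over all stages is at most $nX$.

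For $d\ge2$ we have $\theta_dn_d^2\le6\cdot2^{-n_{d-1}/2}$, whence $\sum_d\theta_dn_d^2\le401$. We also have $L\theta_{k+1}\le6$ and $R\le2^{k+5}$. Summing (15) over the direct steps and using (14), we get

$$\sum_l\delta_l\le\frac{34\cdot401}{2^{14}}\,X+\frac{6}{2^{20}}\,Q\le0.9\,X+0.01\,Q\le\frac Q2.$$

Thus $Q\le2V_0(i_0)$, and $X\le V_0(i_0)$ by (14). Proposition 2.1 and (12) now give

$$J(i_0,\alpha)\le4R\,u(i_0)\le(48\log^*K+212)\,u(i_0).\qquad\square$$

## 4 Examples

In both examples a good policy repeats a cost that it has just been forced to pay. Making a controller copy a random choice is a known way to bound memory from below (see [4]). Here the choice must be copied $k$ times, while the state reveals less and less of it.

**Example 4.1** Fix integers $k\ge2$ and $1=W_0<W_1<\dots<W_k=W$, each $W_j$ dividing the next. For each $j$, partition $\{0,\dots,W-1\}$ into consecutive intervals of length $W_j$. Let $I_j(\ell)$ be the interval that contains $\ell$. Put $r_0=k2^W$ and $r_1=kr_0$.

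The chain passes through rounds $r=r_1,r_1-1,\dots,r_0+1$, unless it is first *killed*, that is, sent to an absorbing state of cost zero. The costs of round $r$ are expressed in the unit $2^{W(r_1-r)}$. Each state records its round, and a round proceeds as follows.

1. An index $\ell\in\{0,\dots,W-1\}$ is drawn uniformly. With probability $1-2^{-\ell}$ the chain goes directly to item 3. Otherwise it visits a state at which every action costs $2^\ell$.
2. It then visits, for $j=1,\dots,k$, a state that records only $r$, $j$ and $I_j(\ell)$. There, an action $h\in I_j(\ell)$ costs $2^h$ and kills the chain with probability $2^h/(r-1)$. The other actions, including an idle one, cost nothing and do not kill it.
3. The chain is killed with probability $1-2^{-W}$.

A run that survives all rounds pays $r_0\,2^{W(r_1-r_0)}$ and is killed. The initial state $i_0$ is the beginning of round $r_1$.

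Let $S_r$ be $2^{W(r_1-r)}$ times the probability of reaching round $r$, where $r=r_0$ stands for the final payment. Then $S_r\le S_{r_1}=1$, and $S_r$ is the expected cost of item 1 in round $r$.

Let $D_r$ be the expected sum of the costs paid in item 2 of round $r$. Let $\Pi_r$ be the part of $D_r$ that comes from actions repeating a cost already paid. We have $S_{r-1}=S_r-D_r/(r-1)$, that is,

$$rS_r-(r-1)S_{r-1}=S_r+D_r.\tag{16}$$

So the expected sum of the *distinct* costs paid is

$$\sum_{r>r_0}(S_r+D_r-\Pi_r)+r_0S_{r_0}=r_1-\sum_{r>r_0}\Pi_r.\tag{17}$$

**Proposition 4.1** *If a policy $\alpha$ has $\Pi_r\le1/2$ for all $r$, then $J(i_0,\alpha)\ge\frac k{12}\,u(i_0)$.*

**Proof.** Distinct positive costs differ by a factor at least $2$. So the maximum cost paid is at least half the sum of the distinct costs paid, and (17) gives $J(i_0,\alpha)\ge r_1/4=kr_0/4$.

Now consider the policy that always plays $h=\ell$. It survives item 2 with probability at least $1-k2^{W-1}/r_0=1/2$. Hence $\Pi_r=D_r\ge kS_r/2$. Summing (16) gives $\sum_{r>r_0}S_r\le2r_1/k=2r_0$. The left side of (17) is then at most $3r_0$, so $u(i_0)\le3r_0$. □

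**Theorem 4.1** *For all $m\ge1$ and $k\ge2$ there is a problem with $\log^*(NN_A)\le k+\log^*(24km)$ in which $u(i_0)>0$ and every randomized controller with $m$ memory states has cost at least $\frac k{12}u(i_0)$.*

**Proof.** In Example 4.1 take $W_j=2km\,W_{j-1}2^{W_{j-1}}$.

Consider the state $(r,j,I)$ and one of the intervals $I'\subset I$ of length $W_{j-1}$. If $\ell\in I'$, an action $h$ at this state can repeat a cost only if $h\in I'$. Given any past, the probability of such an action is at most

$$\beta(I')=\sum_{q=1}^m\mathbb P\{h\in I'\mid\text{memory }q,\ \text{state }(r,j,I)\}.$$

The contribution of $I'$ to $\Pi_r$ is therefore at most

$$S_r\sum_{\ell\in I'}\frac{2^{-\ell}}{W}\,2^{\max I'}\beta(I')\le\frac{2^{W_{j-1}}}{W}\,\beta(I').$$

We have $\sum_{I'\subset I}\beta(I')\le m$, and there are $W/W_j$ intervals $I$. Thus $\Pi_r\le\sum_{j=1}^km2^{W_{j-1}}/W_j\le1/2$, and Proposition 4.1 applies.

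Finally, $N\le r_1((k+1)W+2)+2$ and $N_A=W+1$, so $NN_A\le2^{6W}$. Since $6W_1=24km$ and $6W_j\le2^{6W_{j-1}}$ for $j\ge2$, the bound on $\log^*(NN_A)$ follows. □

**Corollary 4.1** *Fix $m\ge2$. Over all problems with at most $K$ positive costs and a given initial state, the worst-case factor lost by the best controller with $m$ memory states is $\Theta(\log^*K)$ as $K\to\infty$. This holds for deterministic and for randomized controllers.*

**Proof.** The upper bound is Theorem 3.1. For the lower bound, take in Theorem 4.1 the largest $k$ with $k+\log^*(24km)<\log^*K$. Then $NN_A<K$ and $k=(1-o(1))\log^*K$. □

**Example 4.2** Modify Example 4.1 so that the indices of all rounds are prescribed by the initial state, with one initial state for each list of indices. Every state also records the indices of the later rounds. The state at the beginning of a round records that round's index $\ell$. The states of item 2 still reveal only $I_j(\ell)$ about it. Proposition 4.1 holds for each of these initial states, with the same proof.

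**Theorem 4.2** *For all $m\ge1$ and $k\ge2$ there is a problem with $\log_2\log_2K\le k\log_2(m+1)+2$ in which every deterministic controller with $m$ memory states has cost at least $\frac k{12}u(i)>0$ from some state $i$, whatever its initial memory.*

**Proof.** In Example 4.2 take $W_j=(m+1)^j$. Then $K\le r_1W+1\le2^{4W}$, which gives the bound on $K$.

Given the controller, we choose the indices starting from the last round. Suppose that those of the rounds after $r$ have been chosen. At the corresponding state $(r,j,I)$ the controller uses at most $m$ actions. So one of the $m+1$ subintervals of $I$ of length $W_{j-1}$ contains none of them. Passing to such a subinterval for $j=k,\dots,1$ determines an index $\ell$ for which no cost is repeated in round $r$.

For the resulting initial state all the $\Pi_r$ vanish, and Proposition 4.1 applies. □

## 5 Conclusion

From a given initial state, the auxiliary variable of [1] can be replaced by one bit, updated after each transition, at the price of a factor $O(\log^*K)$. No fixed amount of memory improves this order. For deterministic controllers the same guarantee cannot hold for all initial states at once. The constants in our upper and lower bounds do not match. We have not treated controllers without memory, or controllers whose memory must be updated before the next state is observed.
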